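# The Value-at-Risk Gap of Log-Robust Portfolios in the Lognormal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much Value-at-Risk can be gained over the Log-robust portfolios of Kawas and Thiele, and at what computational cost. We consider one period, no short sales, Gaussian log-returns with standard deviations at most $\sigma$, and a wealth quantile at or below the median. We prove that no buy-and-hold portfolio has a higher quantile than the best continuously rebalanced constant mix. It follows that the Log-robust portfolio with a suitable ellipsoidal uncertainty set is optimal up to the factor $e^{\sigma^2/2}$, for any number of stocks and any correlations. This factor is sharp. We then show that deciding whether this portfolio can be improved at all is strongly NP-hard. When the quantile level is fixed and portfolio volatilities lie between two fixed positive bounds, a portfolio of $n$ stocks within a factor $e^{\delta}$ of the optimum can be found in time $(n/\delta)^{O(1/\delta)}$ times a polynomial. Under the Exponential Time Hypothesis, no smaller power of $1/\delta$ suffices in the exponent.

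**Keywords:** robust optimization, Value-at-Risk, Lognormal model, computational complexity.

## 1 Introduction

When stock returns are Gaussian, maximizing a lower quantile of wealth is a convex problem (Kataoka (1963)). It is equivalent to a robust problem with an ellipsoidal uncertainty set (Ben-Tal and Nemirovski (1999)). In the Lognormal model, wealth is a sum of dependent Lognormal variables, and this equivalence is lost. Kawas and Thiele (2008) place the budgeted uncertainty set of Bertsimas and Sim (2004) on the drivers of the log-returns and show that the resulting nonlinear problem reduces to a linear program. They evaluate this Log-robust portfolio by its simulated 95% and 99% Value-at-Risk, first under Gaussian and then under Logistic drivers. Their benchmark is another robust portfolio, so the distance to the best attainable Value-at-Risk is left open. We settle that question for Gaussian drivers.

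Several approximations to the Lognormal problem are available. Nemirovski and Shapiro (2006) develop safe convex approximations of chance constraints and test them on Lognormal portfolios. Marín-Solano et al. (2009) optimize comonotonic approximations of buy-and-hold wealth. Gulisashvili and Tankov (2016), Tong et al. (2022) and Gach and Hochgerner (2026) study the regime of vanishing tail probability. We are not aware of an earlier sharp bound on the loss in Value-at-Risk that holds at a fixed level and uniformly over the number of stocks and their correlations. The problem is much easier for continuously rebalanced constant mixes, whose wealth is itself Lognormal (Emmer et al. (2001), Dhaene et al. (2005)). We show that this easier problem bounds the harder one.

Value-at-Risk optimization is known to be NP-hard for distributions given by lists of scenarios (Benati and Rizzi (2007), Luedtke et al. (2010)). Those reductions encode a combinatorial problem in the scenarios. They do not apply to the Lognormal model, in which only drifts and covariances can be chosen.

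**Contributions.** All results concern long-only portfolios, Gaussian log-returns with volatility at most $\sigma$ over the horizon, and the wealth quantile at a level $\varepsilon=\Phi(-z)\le 1/2$.

- We bound the Value-at-Risk of every buy-and-hold portfolio by that of the best constant mix, which is the value of an explicit convex program.

- We show that the worst-case loss of the ellipsoidal Log-robust portfolio is exactly the factor $e^{\sigma^2/2}$. With the original budgeted set, the loss can approach $e^{z\sigma+\sigma^2/2}$ in a single market, for every range parameter and every positive budget but one.

- We prove that it is strongly NP-hard to decide whether the ellipsoidal portfolio is optimal. This holds at every fixed level, with arbitrarily small volatilities and positive correlations.

- For a fixed level and portfolio volatilities in a fixed interval $[s,\sigma]$ with $0<s<\sigma$, we give an approximation scheme whose running-time exponent is $O(1/\delta)$. Under the Exponential Time Hypothesis (ETH), this power of $1/\delta$ is optimal.

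**Outline.** Section 2 determines the size of the gap, and Section 3 the cost of closing it. Section 4 concludes. The proofs are collected in the appendix.

## 2 The Loss of the Log-Robust Approach

### 2.1 Generalities

Initial wealth is 1, and the time horizon is absorbed into the parameters. Our notation is as follows.

$n$ : the number of stocks,

$\Delta$ : the set of portfolios, $\{x\in\mathbb R^n_+ : \sum_i x_i=1\}$,

$m_i$ : the mean log-return of stock $i$,

$\Sigma$ : the covariance matrix of the log-returns, possibly singular,

$a_i$ : the $i$-th row of $\Sigma^{1/2}$, with $a_x=\sum_i x_ia_i$,

$\sigma$ : an upper bound on the volatilities $|a_i|$, where $|\cdot|$ is the Euclidean norm,

$\Phi,\varphi$ : the standard Gaussian distribution function and density.

In the notation of Kawas and Thiele (2008), $m_i=\ln k_i$ and $\Sigma=TQ$. When the drivers take the value $y$, portfolio $x$ is worth
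$$W_x(y)=\sum_{i=1}^n x_i\,e^{m_i+a_i\cdot y}.$$
Let $Z$ be a standard Gaussian vector. Fix $\varepsilon\in(0,1/2]$, put $z=-\Phi^{-1}(\varepsilon)\ge0$, and define
$$\mathrm{VaR}(x)=\inf\{v: P(W_x(Z)\le v)\ge\varepsilon\},\qquad V^*=\sup_{x\in\Delta}\mathrm{VaR}(x).$$
Following Kawas and Thiele, we treat Value-at-Risk as a wealth level to be maximized. It is unchanged if the $a_i$ are replaced by other vectors with Gram matrix $\Sigma$.

### 2.2 Problem Setup

The Log-robust problem with uncertainty set $U$ is
$$\max_{x\in\Delta}\ \min_{y\in U}\ W_x(y).\tag{1}$$
Kawas and Thiele use the budgeted set
$$U_{c,\Gamma}=\Big\{c\,y:\ \sum_i|y_i|\le\Gamma,\ \ |y_i|\le1\ \forall i\Big\}.$$
Their linearization extends to other sets by the minimax theorem.

**Lemma 2.1** *Let $U$ be nonempty, compact and convex. Problem (1) has the same optimal portfolios as*
$$F_U=\max_{\chi\in\Delta}\ \Big[m\cdot\chi+\min_{y\in U}a_\chi\cdot y\Big],\tag{2}$$
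*and its optimal value is $e^{F_U}$.*

When $U$ is the ball of radius $z$, the log-returns range over an ellipsoid and Problem (2) becomes the second-order cone program
$$F=\max_{\chi\in\Delta}\ \big[m\cdot\chi-z|a_\chi|\big].\tag{3}$$
We call any maximizer $x^E$ an *ellipsoidal Log-robust portfolio*. The arithmetic-geometric mean inequality gives $W_x(Z)\ge e^{m\cdot x+a_x\cdot Z}$, and hence the familiar bound $\mathrm{VaR}(x^E)\ge e^F$. To measure the loss we need a bound in the other direction that holds for all portfolios.

### 2.3 An Upper Bound on the Value-at-Risk

If the proportions $\chi$ are maintained by continuous rebalancing in the Black–Scholes market, terminal log-wealth is
$$m\cdot\chi+\tfrac12\Big(\sum_i\chi_i|a_i|^2-|a_\chi|^2\Big)+a_\chi\cdot Z.$$
The middle term is the excess growth of Fernholz and Shay (1982). The best Value-at-Risk of a long-only constant mix is therefore $e^{F^+}$, where
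$$F^+=\max_{\chi\in\Delta}\ \Big[m\cdot\chi+\tfrac12\Big(\sum_i\chi_i|a_i|^2-|a_\chi|^2\Big)-z|a_\chi|\Big].\tag{4}$$
The objective in (4) is concave.

**Theorem 2.2 (Buy-and-hold versus constant mix)** *In every Lognormal market and for every $\varepsilon\in(0,1/2]$, we have $V^*\le e^{F^+}$.*

**Corollary 2.3 (Performance guarantee)** *In every Lognormal market with volatilities at most $\sigma$, and for every $\varepsilon\in(0,1/2]$:*

*(i) Every ellipsoidal Log-robust portfolio satisfies $e^F\le\mathrm{VaR}(x^E)\le V^*\le e^{F+\sigma^2/2}$.*

*(ii) A single stock with the largest $m_i$ has Value-at-Risk at least $e^{-z\sigma-\sigma^2/2}\,V^*$.*

**Remarks.**

- Problem (4) bounds the remaining room for improvement in any given market, without simulation.

- In part (i), $\sigma$ can be replaced by $\min_a\max_i|a_i-a|$. Risk that is common to all stocks thus does not contribute to the gap.

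- The proof of Theorem 2.2 shifts the mean of the drivers so that the best constant mix becomes growth-optimal. It then uses the optimality conditions for growth-optimal portfolios (Bell and Cover (1980)) and the fact that a convex function of a Gaussian vector has median at most its mean (Kwapień (1994)). Ethier (2004) discusses the link between growth optimality and the median.

### 2.4 Worst-Case Markets

**Theorem 2.4 (Sharpness)** *Let $\varepsilon\in(0,1/2]$, $\sigma>0$ and $\delta>0$. Each of the following holds in some Lognormal market with positive definite covariance and volatilities at most $\sigma$.*

*(i) The ellipsoidal Log-robust portfolio is unique and $V^*\ge e^{\sigma^2/2-\delta}\,\mathrm{VaR}(x^E)$.*

*(ii) There is a number $\Gamma_0$ such that, for all $c>0$ and all $\Gamma\in(0,n]\setminus\{\Gamma_0\}$, Problem (1) with $U=U_{c,\Gamma}$ has a unique solution $x$, and $V^*\ge e^{z\sigma+\sigma^2/2-\delta}\,\mathrm{VaR}(x)$.*

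**Remarks.**

- For the 99% Value-at-Risk and $\sigma=0.3$, the limiting factors in (i) and (ii) are about $1.046$ and $2.10$.

- No choice of uncertainty set around the nominal scenario removes the factor $e^{\sigma^2/2}$. Take many independent stocks with $m_i=0$ and volatility $\sigma$, and one riskless asset with a small log-return $t>0$. For every compact $U$ containing the origin, the scenario $y=0$ shows that Problem (1) selects the riskless asset, which is worth $e^t$. The equally weighted stock portfolio converges in probability to $e^{\sigma^2/2}$.

**Diversification.** In the market of part (ii), the budgeted portfolio holds every stock when $\Gamma<\Gamma_0$. However, almost all the money goes to stocks that are nearly perfectly correlated. By Corollary 2.3(ii), the resulting loss is essentially the largest that buying the single stock with the highest drift can ever incur.

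## 3 The Cost of Closing the Gap

### 3.1 Problem Formulation

Throughout this section we fix a rational $\varepsilon\in(0,1/2]$ and numbers $0<s<\sigma$. Constants may depend on these three parameters. An *$(s,\sigma)$-market* is a Lognormal market in which
$$s\le|a_x|\le\sigma\qquad\forall x\in\Delta.$$
The lower bound says that some risk cannot be diversified away. It holds, for instance, if all entries of $\Sigma$ are at least $s^2$.

An algorithm receives rational $m$ and $\Sigma$, of total encoding length $L$. A portfolio is *$\delta$-optimal* if $\mathrm{VaR}(x)\ge e^{-\delta}V^*$. The next lemma converts errors in probability into errors in wealth.

**Lemma 3.1** *In an $(s,\sigma)$-market, let $H_x(t)=\Phi^{-1}\big(P(\ln W_x(Z)\le t)\big)$. For all $x\in\Delta$, $t\in\mathbb R$ and $h\ge0$,*
$$h/\sigma\le H_x(t+h)-H_x(t)\le h/s.$$
*In particular, $H_x(\ln \mathrm{VaR}(x))=-z$.*

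### 3.2 An Approximation Scheme

**Theorem 3.2 (Sparse portfolios)** *There is a constant $C$ such that, in every $(s,\sigma)$-market and for every integer $K\ge1$, some portfolio whose weights are multiples of $1/K$ is $(C/K)$-optimal. For $\delta\in(0,1/2]$, a $\delta$-optimal portfolio can be found deterministically in time $(n/\delta)^{O(1/\delta)}L^{O(1)}$.*

The proof uses Maurey's sampling method (Pisier (1981)). The same grid gives an approximation scheme for quadratic optimization over the simplex (Bomze and de Klerk (2002)). Sampling perturbs wealth by an amount of order $K^{-1/2}$, but its first-order effect on the shortfall probability has mean zero, which yields the rate $1/K$.

### 3.3 A Matching Lower Bound

We reduce from binary constraint satisfaction. An instance has variables with values in an alphabet $\Lambda$, and $K$ constraints. Each constraint $e$ involves two distinct variables and has a nonempty list of allowed pairs of values. We call the instance *$\eta$-unsatisfiable* if every assignment violates at least $\eta K$ constraints.

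We use the following known facts. There is a rational $\eta\in(0,1)$ for which distinguishing satisfiable from $\eta$-unsatisfiable instances:

(a) is NP-hard (the PCP theorem; Arora et al. (1998), Dinur (2007));

(b) under ETH, cannot be done in time $f(K)|\Lambda|^{O(K^{1-\kappa})}$ for any $\kappa\in(0,1)$ and computable $f$ (Guruswami et al. (2024), Theorems 1.2 and 4.1; see also Bafna et al. (2025)).

Let $J$ be the set of all couples consisting of a constraint and one of its allowed pairs. For $y\in\mathbb R^J$, let $y_e$ be the block belonging to constraint $e$, let $M_e$ be the sum of its entries, and put $N(y)=\sum_eM_e^2$. Set $\theta=\eta/404$.

The first step is a form of copositivity testing, a problem shown to be hard by Murty and Kabadi (1987). We need a constant gap and control of the matrix entries.

**Lemma 3.3** *One can construct in polynomial time a rational positive definite matrix $B$, indexed by $J$, such that:*

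*(i) $B_{jj}\le4$ for all $j$, and $\sum_{j,l}y_jy_l|B_{jl}|\le4N(y)$ for all $y\ge0$.*

*(ii) If the instance is satisfiable, some $y^\circ\in\{0,1\}^J$ has $y^{\circ\top}By^\circ=|y^\circ|^2=N(y^\circ)=K$.*

*(iii) If the instance is $\eta$-unsatisfiable, every $y\ge0$ satisfies*
$$y^\top By\ge(1+\theta)|y|^2+\theta N(y).\tag{5}$$

**The market.** Choose a rational $\alpha\in(s,\sigma)$. Choose a rational $\gamma>0$ so small that $\alpha+\gamma<\sigma$ and that the numbers
$$d_-=\frac{z+\alpha-\gamma}2,\qquad d_+=\frac{z+\alpha}2+\gamma$$
satisfy $d_+<d_-\sqrt{1+\theta}$. Then choose a rational $\lambda$ with
$$\frac{\gamma}{2d_-\sqrt{1+\theta}}<\lambda<\frac{\gamma}{2d_+}.\tag{6}$$
Note that $\lambda<1/2$.

The market has a stock $0$ and, for each $j\in J$, two stocks $j$ and $j'$. With $\mathbf e_j$ the unit vectors of $\mathbb R^J$, their exposures to a common factor and to residual factors are:

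| Stock $i$ | Common exposure $\alpha_i$ | Residual exposure $u_i\in\mathbb R^J\times\mathbb R^J$ |
|---|---|---|
| $0$ | $\alpha$ | $(0,\ 0)$ |
| $j$ | $\alpha$ | $(-\mathbf e_j,\ \lambda B^{1/2}\mathbf e_j)$ |
| $j'$ | $\alpha+\gamma$ | $(\mathbf e_j,\ 0)$ |

For a parameter $\tau\in(0,1]$, the log-return of stock $i$ is
$$\alpha_i(G+z)+\tau\,u_i\cdot Y-\tau^2|u_i|^2/2,\tag{7}$$
where $(G,Y)$ is standard Gaussian and $G$ is scalar. Stock $0$ has Value-at-Risk exactly $1$. We write a portfolio as $x=(x_0,y,y')$ and put $h=y'-y$ and $\nu(x)=N(y)+|y'|^2$.

**Lemma 3.4 (Shortfall probability)** *There is a constant $C_1$, independent of the instance and of $\tau$, with the following property. For every portfolio $x$ there are $b\in[\alpha,\alpha+\gamma]$ and $d\in[d_-,d_+-\gamma]$ such that*
$$\Big|P(W_x\le1)-\varepsilon-\frac{\tau^2\varphi(z)}{b^2}\,q\Big|\le C_1\tau^3\nu(x),$$
*where*
$$q=(d+\gamma)|h|^2+\gamma\,y\cdot h+d\lambda^2\,y^\top By.\tag{8}$$

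The cross term $\gamma\,y\cdot h$ is the source of the difficulty. Stocks $j$ and $j'$ hedge each other, but the quality of the hedge depends on the common factor. A slightly imperfect hedge can then lower the shortfall probability by an amount proportional to $|y|^2$, which rewards concentration. The last term of (8) outweighs this reward unless $y$ encodes a nearly satisfying assignment.

**Theorem 3.5 (Hardness of improving the Log-robust portfolio)** *Fix a rational $\varepsilon\in(0,1/2]$ and $0<s<\sigma$. The following hold for $(s,\sigma)$-markets, even when $\Sigma$ is positive definite with positive entries and $x^E$ is unique.*

*(i) Deciding whether $V^*>\mathrm{VaR}(x^E)$ is strongly NP-hard.*

*(ii) Unless P = NP, no algorithm finds a $\delta$-optimal portfolio in time polynomial in $L$ and $1/\delta$.*

*(iii) Under ETH, no algorithm finds a $\delta$-optimal portfolio in time $f(1/\delta)\,L^{O((1/\delta)^{1-\kappa})}$, for any $\kappa\in(0,1)$ and computable $f$.*

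*Parts (ii) and (iii) also hold for estimating $V^*$ within a factor $e^\delta$.*

## 4 Conclusions

For long-only portfolios in the Lognormal model and quantiles up to the median, the Log-robust approach with a ball of radius $z$ loses at most the factor $e^{\sigma^2/2}$, and this bound is sharp. The budgeted version can lose considerably more. When portfolio volatilities lie between fixed positive bounds, the remaining loss can be reduced to any fixed tolerance in polynomial time. Under ETH, the degree of the polynomial must grow almost linearly in the inverse tolerance.

Our proofs rely on Gaussian inequalities. They do not cover the Logistic drivers that Kawas and Thiele also test, and we leave the sharp factor in that case open.

## A Proofs

We use four known inequalities for a standard Gaussian vector $Z$. Here $S$ denotes a Borel set.

**(G1)** If $f$ is convex and Lipschitz, then $P(f(Z)\le Ef(Z))\ge1/2$ (Kwapień (1994)).

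**(G2)** For every vector $y$, $P(Z\in S)\ge\Phi\big(\Phi^{-1}(P(Z+y\in S))-|y|\big)$ (Kuelbs and Li (1998)).

**(G3)** For $r\ge0$, $P(\mathrm{dist}(Z,S)\le r)\ge\Phi\big(\Phi^{-1}(P(Z\in S))+r\big)$ (Gaussian isoperimetry; Borell (1975)).

**(G4)** If $f$ is smooth and $f(Z)$ is integrable, then $E(f(Z)-Ef(Z))^4\le3(\pi/2)^4E|\nabla f(Z)|^4$ (Pisier (1986)).

### A.1 Proof of Lemma 2.1

By the minimax theorem, there is $y^*\in U$ with $m_i+a_i\cdot y^*\le F_U$ for all $i$. Hence $W_x(y^*)\le e^{F_U}$ for all $x$. Since $W_x(y)\ge e^{m\cdot x+a_x\cdot y}$, every solution of (2) attains this value in (1).

Conversely, let $x$ solve (1). Then $W_x(y^*)=e^{F_U}$, so $m_i+a_i\cdot y^*=F_U$ whenever $x_i>0$. Moreover, $y^*$ minimizes $W_x$ over $U$. As $\nabla W_x(y^*)=e^{F_U}a_x$, the first-order condition gives $a_x\cdot y\ge a_x\cdot y^*$ on $U$. Thus $x$ attains $F_U$ in (2). □

### A.2 Proof of Theorem 2.2

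Consider
$$\ell(\chi,y)=\sum_i\chi_i\big(m_i+\tfrac12|a_i|^2\big)-\tfrac12|a_\chi|^2+a_\chi\cdot y,\qquad \chi\in\Delta,\ |y|\le z.$$
This function is concave in $\chi$ and affine in $y$, so it has a saddle point $(\chi^*,y^*)$. The saddle value is $F^+$.

Put $a=a_{\chi^*}$. The derivative of $\ell(\cdot,y^*)$ at $\chi^*$ toward the $i$-th vertex of $\Delta$ is nonpositive, that is,
$$m_i+\tfrac12|a_i|^2+a_i\cdot(y^*-a)\le\sum_l\chi^*_l\big(m_l+\tfrac12|a_l|^2\big)+a\cdot(y^*-a)=F^+-\tfrac12|a|^2.$$
Completing the square gives
$$m_i+a_i\cdot y^*+\tfrac12|a_i-a|^2\le F^+\qquad\forall i.$$
Consequently, for every $x\in\Delta$,
$$E\big[W_x(Z+y^*)\,e^{-a\cdot Z}\big]=\sum_ix_i\,e^{m_i+a_i\cdot y^*+|a_i-a|^2/2}\le e^{F^+}.$$
Since $E[a\cdot Z]=0$, Jensen's inequality yields $E\ln W_x(Z+y^*)\le F^+$.

The function $\ln W_x$ is convex and Lipschitz. By (G1), the set $S=\{y:W_x(y)\le e^{F^+}\}$ satisfies $P(Z+y^*\in S)\ge1/2$. By (G2),
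$$P(Z\in S)\ge\Phi(-|y^*|)\ge\Phi(-z)=\varepsilon.$$
Hence $\mathrm{VaR}(x)\le e^{F^+}$. □

### A.3 Proof of Corollary 2.3

For every vector $a$ and every $\chi\in\Delta$,
$$\sum_i\chi_i|a_i|^2-|a_\chi|^2=\sum_i\chi_i|a_i-a|^2-|a_\chi-a|^2\le\max_i|a_i-a|^2.$$
Taking $a=0$ gives $F^+\le F+\sigma^2/2$, which proves (i). Minimizing over $a$ gives the refinement stated in the remarks.

For (ii), note that $F\le\max_im_i$ and that stock $i$ has Value-at-Risk $e^{m_i-z|a_i|}$. □

### A.4 Proof of Theorem 2.4

Both markets contain $N$ independent stocks with $m_i=0$ and volatility $\sigma$. By the law of large numbers, we can fix $N$ so that their equally weighted portfolio has Value-at-Risk at least $e^{\sigma^2/2-\delta/2}$.

(i) Add an independent stock $0$ with volatility $t=\min(\sigma,\delta/2)$ and $m_0=(z+1)t$. Since $|a_\chi|\ge\chi_0t$, the objective in (3) is at most $\chi_0t$. Stock $0$ attains the value $t$, so it is the unique maximizer. Its Value-at-Risk is $e^t\le e^{\delta/2}$.

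(ii) Choose $\sigma'\in(0,\sigma)$ with $z(\sigma-\sigma')\le\delta/2$. Let $m=0$, and let $A=\Sigma^{1/2}$ be block diagonal with the three blocks
$$(\sigma'),\qquad\sigma I_N,\qquad\beta(I_M+\mathbf 1\mathbf 1^\top),\quad\text{where }\beta=\sigma/\sqrt{M+3}.$$
This matrix is symmetric and positive definite, and its rows have norm at most $\sigma$. Its row sums $r_i$ are constant on each block, with $r_1=\sigma'<r_i$ for $i>1$.

Put $\rho=(\sum_i1/r_i)^{-1}$, $\chi^\circ_i=\rho/r_i$ and $\Gamma_0=\sigma'/\rho$. Then $\chi^\circ\in\Delta$ and $A\chi^\circ=\rho\mathbf 1$. By Lemma 2.1, for every $c>0$ the optimal portfolios are the minimizers of
$$\psi(\chi)=\max_{y\in U_{1,\Gamma}}y\cdot A\chi.$$

*Case $0<\Gamma<\Gamma_0$.* The vector $y=\Gamma\chi^\circ$ belongs to $U_{1,\Gamma}$ and has all its entries in $(0,1)$. It gives $y\cdot A\chi=\Gamma\rho$ for every $\chi\in\Delta$. If two entries of $A\chi$ differ, transferring a little budget toward the larger one shows that $\psi(\chi)>\Gamma\rho$. All entries of $A\chi$ are equal only for $\chi=\chi^\circ$, and $\psi(\chi^\circ)=\Gamma\rho$. So $\chi^\circ$ is the unique solution.

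As $M\to\infty$, the sum of $1/r_i$ over the third block tends to infinity, so the weight of this block in $\chi^\circ$ tends to $1$. The average gross return of the block is
$$e^{\beta(Z_1+\dots+Z_M)}\cdot\frac1M\sum_{i=1}^Me^{\beta Z_i},$$
where $Z_1,\dots,Z_M$ are its drivers. This converges in distribution to $e^{\sigma G}$ with $G$ standard Gaussian. Hence $\mathrm{VaR}(\chi^\circ)\le e^{-z\sigma+\delta/2}$ for large $M$.

*Case $\Gamma>\Gamma_0$.* The vector $\Gamma_0\chi^\circ$ has first entry $1$ and all other entries below $1$. Raising those other entries slightly gives $y\in U_{1,\Gamma}$ with $(Ay)_1=\sigma'$ and $(Ay)_i>\sigma'$ for $i>1$. The first stock alone has $\psi\le\sigma'$, so it is the unique solution. Its Value-at-Risk is $e^{-z\sigma'}\le e^{-z\sigma+\delta/2}$. □

### A.5 Proof of Lemma 3.1

Let $\mathbf v$ be the unit vector in the direction of the minimum-norm point of the convex hull of the $a_i$. Then $a_i\cdot\mathbf v\ge s$ for all $i$.

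The gradient of $f=\ln W_x$ lies in this convex hull. Therefore $f$ is $\sigma$-Lipschitz and increases at rate at least $s$ along $\mathbf v$. In particular, $H_x$ is finite.

Every point within distance $h/\sigma$ of $\{f\le t\}$ belongs to $\{f\le t+h\}$, so (G3) gives the first inequality. If $f(y)\le t+h$, then $f(y-(h/s)\mathbf v)\le t$, so (G2) gives the second. □

### A.6 Proof of Theorem 3.2

Subtract a constant from the drifts so that $\max_im_i=0$. Some single stock then has Value-at-Risk at least $e^{-z\sigma}$. It therefore suffices to approximate an arbitrary portfolio $x$ with $w:=\mathrm{VaR}(x)\ge e^{-z\sigma}$.

With $\mathbf v$ as in A.5, decompose $Z=G\mathbf v+Y$ and $a_i=\alpha_i\mathbf v+u_i$ orthogonally. Then $\alpha_i\in[s,\sigma]$. Let $g=g(Y)$ be the unique solution of $W_x(g\mathbf v+Y)=w$, so that $E\Phi(g)=\varepsilon$. Put
$$\xi_i=e^{m_i+\alpha_ig+u_i\cdot Y}/w,\qquad\text{so that }\sum_ix_i\xi_i=1.$$

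*A moment bound.* Let $\omega=\sum_ix_ie^{m_i}$ and $\pi_i=x_ie^{m_i}/\omega$. Write $\alpha_\pi=\sum_i\pi_i\alpha_i$ and $u_\pi=\sum_i\pi_iu_i$. Markov's inequality gives $w\le2EW_x(Z)\le2e^{\sigma^2/2}\omega$. The arithmetic-geometric mean inequality gives $w\ge\omega\, e^{\alpha_\pi g+u_\pi\cdot Y}$. Hence
$$\max(g,0)\le\frac{\ln2+\sigma^2/2+|u_\pi\cdot Y|}{s},\qquad \xi_i\le e^{z\sigma+\sigma\max(g,0)+u_i\cdot Y}.$$
Since $|u_\pi|\le\sigma$ and $|u_i|\le\sigma$, there is a constant $C_2$ with $E\xi_i^2\le C_2$ for all $i$.

*Sampling.* Draw $K$ stocks independently with probabilities $x_i$, and let $\hat x$ be the vector of empirical frequencies. Fix $Y$ and define
$$\hat p=\sum_i\hat x_i\xi_i,\qquad\hat b=\sum_i\hat x_i\alpha_i\xi_i,\qquad b=\sum_ix_i\alpha_i\xi_i\ge s,$$
and $D=(1-\hat p)^2+(b-\hat b)^2$. Over the sampling, $\hat p$ has mean $1$ and $D$ has mean at most $(1+\sigma^2)\sum_ix_i\xi_i^2/K$.

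Let $\hat g$ solve $W_{\hat x}(\hat g\mathbf v+Y)=w$. For all real $t$ we have $W_{\hat x}((g+t)\mathbf v+Y)\ge w(\hat p+t\hat b)$. Thus $\hat g\le g+\hat t$, where $\hat t=(1-\hat p)/\hat b$. We claim that
$$\Phi(\hat g)\le\Phi(g)+\varphi(g)\frac{1-\hat p}{b}+\frac{5D}{s^2}.\tag{9}$$

If $\hat b\ge b/2$, then $\hat t^2\le4D/s^2$ and $|\hat t-(1-\hat p)/b|\le D/s^2$. Taylor's theorem, with $\varphi\le1/2$ and $|\varphi'|\le1/4$, gives (9).

If $\hat b<b/2$, then $D/s^2\ge1/4$. In this case
$$\Phi(\hat g)-\Phi(g)-\varphi(g)\frac{1-\hat p}b\le1+\frac{\sqrt D}{2s}\le\frac{5D}{s^2},$$
which proves the claim.

Average (9) over the sample and then over $Y$. The linear term vanishes, so some realization $\hat x$ satisfies
$$P(W_{\hat x}(Z)\le w)\le\varepsilon+\frac{5(1+\sigma^2)C_2}{s^2K}.$$
For $K$ above a constant, Lemma 3.1 gives $\ln\mathrm{VaR}(\hat x)\ge\ln w-C/K$. Smaller values of $K$ are covered by Corollary 2.3(ii), after increasing $C$.

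*The algorithm.* Take $K=\lceil2C/\delta\rceil$ and enumerate the at most $n^K$ portfolios on the grid. Estimate the logarithm of each Value-at-Risk within $\delta/4$, and return the best portfolio.

It remains to obtain these estimates. The log-wealth of a grid portfolio is a $\sigma$-Lipschitz function of at most $K$ independent standard Gaussians. Let $\rho$ be a sufficiently small constant multiple of $\delta$. Divide the line into $O(K^2/\rho^2)$ intervals of equal Gaussian probability, and replace each coordinate by the conditional median of its interval.

Because $\varphi(\Phi^{-1}(p))\ge\min(p,1-p)/2$, a coordinate moves by at most $\rho/K$, except with probability at most $\rho/K$. Log-wealth therefore changes by at most $\sigma\rho$, except with probability at most $\rho$. By Lemma 3.1, its $\varepsilon$-quantile changes by $O(\rho)$.

The discretized quantile is found by sorting $(K/\rho)^{O(K)}$ numbers, each computable to accuracy $\rho$ in polynomial time. This gives the stated running time. □

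### A.7 Proof of Lemma 3.3

Let $\bar M=K^{-1}\sum_eM_e$. For a variable $v$ of constraint $e$, let $y_{e,v}\in\mathbb R^\Lambda$ be the marginal of $y_e$ on the value of $v$. Let $\bar y_v$ be the average of $y_{e,v}$ over the $\deg v$ constraints that involve $v$. Put
$$E_e=\big(M_e^2-|y_e|^2\big)+(M_e-\bar M)^2+\sum_{v\in e}|y_{e,v}-\bar y_v|^2,$$
and define the symmetric matrix $B$ by
$$y^\top By=|y|^2+\tfrac12\sum_eE_e.$$
This form equals $|y|^2/2$ plus a sum of squares, so $B$ is positive definite. For $y\ge0$, each of the three terms of $E_e$ is nonnegative.

(i) Suppose that $j$ belongs to constraint $e$ and $l$ to constraint $e'$. Expanding the squares gives
$$|B_{jl}|\le\omega_{ee'}:=\frac12\Big(5\cdot\mathbf 1_{e=e'}+\frac1K+\sum_{v\in e\cap e'}\frac1{\deg v}\Big).$$
The matrix $(\omega_{ee'})$ is symmetric and nonnegative, with row sums $4$. Hence $B_{jj}\le4$, and for $y\ge0$,
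$$\sum_{j,l}y_jy_l|B_{jl}|\le\sum_{e,e'}\omega_{ee'}M_eM_{e'}\le4N(y).$$

(ii) Let $y^\circ$ indicate the pairs used by a satisfying assignment. Then $M_e=1$ and $E_e=0$ for every $e$.

(iii) By homogeneity we may assume $\bar M=1$. Give each variable $v$ a value that maximizes $\bar y_v$. We claim that this assignment satisfies every constraint with $E_e\le0.01$.

For such a constraint, $M_e\ge0.9$. The largest entry of $y_e$ is at least $|y_e|^2/M_e\ge M_e-0.02\ge0.88$, and the other entries sum to at most $0.02$. For each $v\in e$ we also have $|y_{e,v}-\bar y_v|\le0.1$. So $\bar y_v$ is at least $0.78$ at the value prescribed by the largest entry, and at most $0.12$ elsewhere. This proves the claim.

It follows that $\sum_eE_e\ge\eta K/100$. Therefore
$$N(y)=K+\sum_e(M_e-1)^2\le K+\sum_eE_e\le\frac{101}\eta\sum_eE_e.$$
This gives $y^\top By\ge|y|^2+2\theta N(y)$. Since $N(y)\ge|y|^2$, inequality (5) follows. □

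### A.8 Proof of Lemma 3.4

We use a second-order expansion of the kind found in Gouriéroux et al. (2000). What we need in addition is a remainder proportional to $\nu(x)$, uniformly in the dimension.

Lemma 3.3(i) and $\lambda<1/2$ give $|u_i|^2\le2$ and
$$\sum_{i,l}x_ix_l|u_i\cdot u_l|\le|y+y'|^2+4\lambda^2N(y)\le3\nu(x).\tag{10}$$
Also $\nu(x)\le1$.

Let $X_i=\exp(\tau u_i\cdot Y-\tau^2|u_i|^2/2)$, which has mean $1$. Put
$$p=x_0+\sum_jy_j,\qquad\xi=\sum_jy_j(X_j-1),\qquad\zeta=\sum_jy'_j(X_{j'}-1).$$
Then
$$W_x=(p+\xi)\,e^{\alpha(G+z)}+(1-p+\zeta)\,e^{(\alpha+\gamma)(G+z)}.$$
For $w_1,w_2\ge0$, not both zero, let $g(w_1,w_2)$ solve $w_1e^{\alpha g}+w_2e^{(\alpha+\gamma)g}=1$, and set $\Psi=\Phi(-z+g)$. Conditioning on $Y$ gives
$$P(W_x\le1)=E\,\Psi(p+\xi,\,1-p+\zeta).$$

*Expansion.* Let
$$b=p\alpha+(1-p)(\alpha+\gamma),\qquad b_2=p\alpha^2+(1-p)(\alpha+\gamma)^2,\qquad S=\xi+\zeta.$$
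By the implicit function theorem, $g$ extends smoothly to a neighborhood of the segment $\{(p,1-p):0\le p\le1\}$. It vanishes on this segment. Expanding its defining equation gives
$$g=-\frac Sb+\frac{S(\alpha S+\gamma\zeta)}{b^2}-\frac{b_2S^2}{2b^3}+O(|\xi|^3+|\zeta|^3).$$
Since $\Phi(-z+g)=\varepsilon+\varphi(z)(g+zg^2/2)+O(|g|^3)$, we obtain
$$\Psi=\varepsilon-\frac{\varphi(z)}bS+\frac{\varphi(z)}{b^2}\big(d\,S^2+\gamma\,\zeta S\big)+O(|\xi|^3+|\zeta|^3),\tag{11}$$
where $d=\alpha+z/2-b_2/(2b)$. As $b_2/b\in[\alpha,\alpha+\gamma]$, we have $d\in[d_-,d_+-\gamma]$.

By compactness, (11) holds uniformly in $p$ for $(\xi,\zeta)$ in a fixed neighborhood of zero. It also holds outside that neighborhood, with a larger constant, because $0\le\Psi\le1$ and the polynomial terms have degree at most two.

*First and second moments.* We have $ES=0$ and
$$E(X_i-1)(X_l-1)=e^{\tau^2u_i\cdot u_l}-1=\tau^2u_i\cdot u_l+O(\tau^4|u_i\cdot u_l|).$$
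Moreover, $\sum_ix_iu_i=(h,\lambda B^{1/2}y)$ and $\sum_jy'_ju_{j'}=(y',0)$. By (10),
$$ES^2=\tau^2\big(|h|^2+\lambda^2y^\top By\big)+O(\tau^4\nu(x)),\qquad E\zeta S=\tau^2\,y'\cdot h+O(\tau^4\nu(x)).$$
Substituting $y'=y+h$ yields $E(dS^2+\gamma\zeta S)=\tau^2q+O(\tau^4\nu(x))$.

*Remainder.* As a function of $Y$, the variable $\xi$ satisfies
$$|\nabla\xi|^2\le\tau^2\sum_{j,l}y_jy_l|u_j\cdot u_l|X_jX_l.$$
The products $X_jX_l$ are bounded in $L^2$ by an absolute constant. Minkowski's inequality and (10) give $(E|\nabla\xi|^4)^{1/2}=O(\tau^2\nu(x))$. By (G4),
$$E|\xi|^3\le(E\xi^4)^{3/4}=O(\tau^3\nu(x)^{3/2})=O(\tau^3\nu(x)).$$
The same bound holds for $\zeta$. Taking expectations in (11) completes the proof. □

### A.9 Proof of Theorem 3.5

Below, $c_1,\dots,c_4$ are positive constants that do not depend on the instance.

*The sign of $q$.* Suppose that the component $y$ of a portfolio $x$ satisfies (5). Then
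$$q\ge d_-|h|^2-\gamma|y||h|+d_-\lambda^2(1+\theta)|y|^2+d_-\lambda^2\theta N(y).$$
By the left inequality in (6), the first three terms form a positive definite quadratic form in $(|h|,|y|)$. Since $|y'|^2\le2|h|^2+2|y|^2$, we get $q\ge c_1\nu(x)$.

Suppose next that the instance is satisfiable. Define a portfolio $x^\circ$ by
$$x_0=0,\qquad y=\frac{y^\circ}{(2-\lambda)K},\qquad y'=(1-\lambda)y.$$
Here $h=-\lambda y$ and $y^\top By=N(y)=|y|^2\ge1/(4K)$. By the right inequality in (6),
$$q\le-\lambda(\gamma-2d_+\lambda)|y|^2\le-c_2\nu(x^\circ).$$

*Choice of $\tau$.* Fix a rational $\tau\in(0,1]$ such that
$$C_1\tau\le\frac{\varphi(z)\min(c_1,c_2)}{2\sigma^2},\qquad(\alpha+\gamma)^2+2\tau^2\le\sigma^2,\qquad\alpha^2-2\tau^2\ge s^2.$$
The covariances $\alpha_i\alpha_l+\tau^2u_i\cdot u_l$ are rational and lie in $[s^2,\sigma^2]$, so we have an $(s,\sigma)$-market. The vectors $(\alpha_i,\tau u_i)$ are linearly independent because $B$ is nonsingular, so $\Sigma$ is positive definite.

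By Lemma 3.4, $P(W_x\le1)\ge\varepsilon$ whenever $y$ satisfies (5). Thus
$$\mathrm{VaR}(x)\le1\quad\text{whenever $y$ satisfies (5).}\tag{12}$$
For a satisfiable instance, Lemma 3.4 gives $P(W_{x^\circ}\le1)\le\varepsilon-c_3/K$. By Lemma 3.1,
$$\mathrm{VaR}(x^\circ)\ge e^{2c_4/K}.\tag{13}$$

*Rational drifts.* In (7), replace $z$ by a rational $z'$ with denominator $O(K)$ and $0\le z-z'\le c_4/(\gamma K)$. All numerators and denominators in the data are now polynomially bounded.

This change multiplies every gross return by $v_0=e^{-\alpha(z-z')}$, which is the new Value-at-Risk of stock $0$. It multiplies the gross returns of the stocks $j'$ by a further factor in $[e^{-c_4/K},1]$. Hence (12) and (13) become
$$\mathrm{VaR}(x)\le v_0\ \text{ whenever $y$ satisfies (5)},\qquad\mathrm{VaR}(x^\circ)\ge v_0\,e^{c_4/K}.\tag{14}$$

In the rounded market, the objective of (3) is at most
$$(z'-z)\sum_i\chi_i\alpha_i-\frac{\tau^2}2\sum_i\chi_i|u_i|^2\le(z'-z)\alpha.$$
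This bound is attained by stock $0$ and by no other portfolio. So $x^E$ is unique and $\mathrm{VaR}(x^E)=v_0$.

*Conclusion.* By (14) and Lemma 3.3, we have $V^*=\mathrm{VaR}(x^E)$ for $\eta$-unsatisfiable instances, and $V^*\ge e^{c_4/K}\,\mathrm{VaR}(x^E)$ for satisfiable ones. Fact (a) proves (i).

Now take $\delta=1/(C_3K)$, where $C_3$ is a fixed integer larger than $\max(2,3/c_4)$. An estimate of $V^*$ within a factor $e^\delta$ distinguishes the two cases.

A $\delta$-optimal portfolio also distinguishes them. For a satisfiable instance its Value-at-Risk exceeds $v_0$, so by (14) its component $y$ violates (5). For an $\eta$-unsatisfiable instance no $y\ge0$ violates (5). Inequality (5) can be checked in rational arithmetic.

Finally, $L$ is polynomial in $K|\Lambda|$ and $1/\delta=O(K)$. An algorithm as in (ii) would solve the problem in fact (a) in polynomial time. An algorithm as in (iii) would solve it in time $\tilde f(K)|\Lambda|^{O(K^{1-\kappa})}$ for some computable $\tilde f$, contradicting fact (b). □
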